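# Few-Round Inference for a Principal Component: Exact Efficiency Bounds on Both Sides of the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately, and in how few communication rounds, one can estimate $\psi=\langle a,u\rangle^2$, where $u$ is a principal component and $a$ is a prespecified unit vector. The data follow the rank-one Gaussian spiked model and are split over $K$ machines. The local sample size is proportional to the dimension $p$, and $\psi\in(0,1)$ is fixed. We determine the local asymptotic minimax variance for every spike strength. It is finite even below the phase transition of pooled principal component analysis (PCA). Above that transition, it is strictly smaller than the variance of bias-corrected pooled PCA. A tuning-free shifted iteration approaches the bound geometrically in the number of rounds. We also prove a lower bound for all one-round protocols with $o(p^2)$ bits per machine, and attain it as $K\to\infty$. In that limit and under this bit budget, two rounds are necessary and sufficient for efficiency, on both sides of the local phase transition.

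## 1 Introduction

Distributed PCA is usually measured against PCA on the pooled sample. Fan et al. (2019) average local eigenprojectors in one round. Li, Zhang and Zhou (2025), henceforth LZZ, study this estimator when the local sample size $n$ is comparable to the dimension $p$. They show that its variance is inflated, and that a second round removes the inflation when the spike exceeds the local phase transition.

LZZ also treat inference on bilinear forms of the projector. Above the local transition, their Corollary 6 splits the two-round error into an asymptotically normal term of order $(Kn)^{-1/2}$ and a remainder of order $p/(Kn)$. The remainder contains the usual shrinkage of a sample eigenvector, and its bound is negligible only when $K\gg p$. This leaves three questions. What is the best possible variance for a fixed number of machines? Is the phase transition an obstacle to inference? Is the second round needed?

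For centralized data, Koltchinskii, Löffler and Nickl (2020) give efficient estimators of linear functionals of eigenvectors. They allow general Gaussian covariances, but require the effective rank to be of smaller order than the sample size. Li, Cai, Poor and Chen (2021) and Agterberg (2023) obtain optimality up to logarithmic or constant factors for sufficiently strong spikes. In proportional dimension, Paul (2007) and Bao et al. (2022) describe supercritical sample eigenvectors, but do not give an efficiency bound.

For distributed data, Zheng and Tang (2022) prove limit theorems for averaged projectors, and Li et al. (2025) correct local eigenvectors for shrinkage. Simchowitz et al. (2018) and Kacham and Woodruff (2023) bound the adaptivity needed to recover a spike from linear queries. We are not aware of an exact efficiency bound for an eigenvector functional in proportional dimension, with or without a communication constraint.

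### 1.1 Problem Formulation

Machine $k\in[K]$ holds $n$ observations and their sample covariance matrix $\tilde\Sigma_k$. Put $N=Kn$ and $\hat\Sigma=K^{-1}\sum_k\tilde\Sigma_k$. All machines know a unit vector $a$. The target is $\psi=a^\top uu^\top a$, the diagonal case of the bilinear form of LZZ.

**Assumption 1 (Gaussian spiked model).** The observations are independent $N(0,I_p+luu^\top)$ vectors, where
$$u=\sqrt\psi\,a+\sqrt{1-\psi}\,v,\qquad v\perp a,\quad\|v\|=1 .$$
The parameter $\theta=(\psi,l)\in(0,1)\times(0,\infty)$ and the direction $v$ are unknown. As $n,p\to\infty$, the number $K$ is fixed and $p/n\to c\in(0,\infty)$.

Write $\gamma=c/K$. The pooled and local transitions are at $l=\sqrt\gamma$ and $l=\sqrt c$. We impose no relation between $l$ and either threshold.

A *one-round protocol with $B$ bits* lets each machine send one of $2^B$ messages, chosen from its own data and from public and private randomness. The center sees the messages and the public randomness. Computation is unrestricted.

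### 1.2 Main Contributions and Notations

Under Assumption 1 we prove the following.

- **An exact efficiency bound.** It holds for all $l>0$ and is smooth in $l$ (Theorem 1). Bias-corrected pooled PCA does not attain it (Proposition 2).
- **Valid intervals in few rounds.** One round gives intervals of length $O(N^{-1/2})$. More rounds approach the bound geometrically (Theorem 3).
- **The exact price of one round.** We bound the risk of every one-round protocol with $o(p^2)$ bits, and match the bound as $K\to\infty$ (Theorems 4 and 5).

Inference survives below the transition because $a$ has a fixed nonzero overlap with $u$. It therefore acts as side information about $u$.

Several tools are borrowed. Moment estimators in the spirit of our first round appear in Dicker (2014) and Kong and Valiant (2018). Lemma 7 is a Gaussian spiked version of the limit theorem of Bai, Miao and Pan (2007). Integrating out the spike follows Onatski, Moreira and Hallin (2013), with the Gaussian representation of Guionnet and Maïda (2005). The integral is a spherical spin glass with a field (Baik et al., 2021). The one-round bound uses bidiagonalization (Dumitriu and Edelman, 2002), Fisher information of quantized data (Barnes, Han and Özgür, 2020), and a second moment calculation as in Perry et al. (2018).

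In finite-sample formulas, $c$ and $\gamma$ mean $p/n$ and $p/N$; in limits they mean the limiting ratios. The symbol $\Rightarrow$ denotes convergence in law. Put $\tau=l/(1+l)$ and
$$\sigma^2=\frac{4(1+l)\psi(1-\psi)}{l^2},$$
which is the variance in Corollary 6 of LZZ. Let $s_\gamma=s_\gamma(\theta)$ be the root in $(0,\min\{1/l,l/\gamma\})$ of
$$(1-\psi)(1-ls)(l-\gamma s)=\gamma(1+l)\psi s. \tag{1}$$
On this interval the left side decreases to zero and the right side increases from zero, so the root is unique. It satisfies $\gamma s_\gamma^2<1$. Define $s_c$ in the same way with $c$ in place of $\gamma$.

## 2 Methodology

Let $Q_j$ be the monic orthogonal polynomials of the Marchenko–Pastur law with ratio $\gamma$:
$$Q_0=1,\qquad Q_1(x)=x-1,\qquad Q_{j+1}(x)=(x-1-\gamma)Q_j(x)-\gamma Q_{j-1}(x).$$
We will see that $H_j=a^\top Q_j(\hat\Sigma)a$ estimates $\psi l^j$ at rate $N^{-1/2}$ for every $j\ge1$, whether or not $\hat\Sigma$ has an outlier.

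### 2.1 Shifted Iteration from the Target Direction

**Algorithm 1 ($T$ rounds).**

1. Start from $q_0=a$. In round $t$, the machines return $\tilde\Sigma_kq_{t-1}$. The center uses the recurrence to form $q_t=Q_t(\hat\Sigma)a$ and broadcasts it.
2. Compute $H_1,\dots,H_{2T}$. They are linear combinations of the inner products $\langle q_i,q_j\rangle$, $i,j\le T$.
3. Set $\tilde l=H_2/H_1$, $\tilde\psi=H_1^2/H_2$ and $\tilde s=s_\gamma(\tilde\psi,\tilde l)$. Return
$$\hat\psi^{(T)}=\tilde\psi-\frac1{\tilde l^{2}}\sum_{j=2}^{2T-1}j\,\tilde s^{\,j-1}\big(H_{j+1}-2\tilde lH_j+\tilde l^{2}H_{j-1}\big).$$

The terms in the sum are asymptotically centered. Their role is to cancel noise in $\tilde\psi$.

### 2.2 A One-Round Protocol

With only one round, a machine can still iterate on its own data. Fix $m\ge2$, and use the polynomials with ratio $c$.

**Algorithm 2 (one round).**

1. Machine $k$ sends $q_{k,j}=Q_j(\tilde\Sigma_k)a$ for $j=1,\dots,m$.
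2. The center computes
$$\bar H_j=\frac1K\sum_ka^\top q_{k,j},\qquad \Gamma_j=\frac1{K(K-1)}\sum_{k\ne k'}q_{k,1}^\top(I-aa^\top)q_{k',j},$$
and forms $Z=(\bar H_j,\ \Gamma_j/\sqrt{\Gamma_1})_{j\le m}$.
3. Let $\bar Z(\theta)=(\psi l^j,\sqrt{\psi(1-\psi)}\,l^j)_{j\le m}$, with Jacobian $\mathsf J$. Let $\mathsf C$ be the limiting covariance of $\sqrt n(a^\top q_{k,j},v^\top q_{k,j})_{j\le m}$, given by Lemma 7. Evaluate both at $\tilde\theta=(\bar H_1^2/\bar H_2,\ \bar H_2/\bar H_1)$, and return the first coordinate of
$$\tilde\theta+(\mathsf J^\top\mathsf C^{-1}\mathsf J)^{-1}\mathsf J^\top\mathsf C^{-1}\big(Z-\bar Z(\tilde\theta)\big).$$

Both algorithms are well defined with probability tending to one; otherwise they return $1/2$. Clipping coordinates at $\pm p$ and rounding them to multiples of $p^{-2}$ changes the outputs by $o_p(N^{-1/2})$. Thus $O(p\log p)$ bits per vector suffice.

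## 3 Theory

**Definition 1 (Local risk and efficiency).** The local risk of a sequence of estimators at $\theta$ is
$$\mathcal R(\hat\psi)=\sup_{M>0}\ \liminf_{n\to\infty}\ \sup_{\|\theta'-\theta\|_\infty\le M/\sqrt N}\ \sup_v\ \mathbb E_{\theta',v}\min\{N(\hat\psi-\psi')^2,\,4M^2\}.$$
The estimator is *regular with variance $V$* if $\sqrt N(\hat\psi-\psi_n)\Rightarrow N(0,V)$ along all sequences $\theta_n\to\theta$ and $v_n$. In that case $\mathcal R=V$. Following the order of limits in LZZ, we call it *efficient as $K\to\infty$* if the ratio of $\mathcal R$ to the centralized bound (2) tends to one.

### 3.1 The Efficiency Bound

**Theorem 1 (All estimators).** Under Assumption 1, every estimator based on the full sample satisfies
$$\mathcal R(\hat\psi)\ \ge\ V^*:=\frac{l}{l-\gamma s_\gamma}\,\sigma^2+\frac{2\gamma(1+l)^2\psi^2}{l^2(l-\gamma s_\gamma)^2}. \tag{2}$$

Thus $V^*>\sigma^2$ for every $K$, and $V^*\to\sigma^2$ as $K\to\infty$. The variance in LZZ is the correct limit, but no estimator achieves it with finitely many machines.

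For $l>\sqrt\gamma$, let $(\hat\lambda,\hat u)$ be the top eigenpair of $\hat\Sigma$. Let $\hat l>\sqrt\gamma$ solve $\hat\lambda=(1+\hat l)(1+\gamma/\hat l)$. The usual correction for shrinkage gives
$$\hat\psi^{\mathcal P}=\langle a,\hat u\rangle^2\,\frac{1+\gamma/\hat l}{1-\gamma/\hat l^{2}}.$$

**Proposition 2 (Pooled PCA is inefficient).** Under Assumption 1 with $l>\sqrt\gamma$, the estimator $\hat\psi^{\mathcal P}$ is regular with variance
$$V^{\mathcal P}=\frac{l^2}{l^2-\gamma}\,\sigma^2+\frac{2\gamma(l^2+\gamma)(1+l)^2\psi^2}{(l^2-\gamma)^3}\ >\ V^*.$$

The ratio $V^{\mathcal P}/V^*$ diverges as $l\downarrow\sqrt\gamma$.

### 3.2 Few-Round Inference

Define
$$D(s,t)=(1+l)\psi+(1-\psi)(1-ls)(1-lt),\qquad \mathcal K(s,t)=\frac{2D(s,t)^2}{1-\gamma st}=\sum_{i,j\ge0}\mathcal K_{ij}s^it^j .$$

**Theorem 3 (Attainment).** Under Assumption 1, for each fixed $T\ge1$, $\hat\psi^{(T)}$ is regular with variance
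$$V_T=l^{-4}\sum_{i,j=1}^{2T-1}ij\,s_\gamma^{\,i+j-2}\,\mathcal K_{ij}.$$
Moreover,
$$0\le V_T-V^*\le C\,T^2(\gamma s_\gamma^2)^{2T-2},$$
where $C$ depends only on $(\psi,l,c)$.

Hence $V^*$ is the exact infimum of the local risk. Since $V_T$ is continuous in $\theta$, the Wald interval with plug-in variance $V_T(\tilde\psi,\tilde l)/N$ has the nominal asymptotic coverage. Since $s_\gamma<1/l$, we also have $V_2-V^*=O(K^{-2})$.

### 3.3 The Price of One Round

**Theorem 4 (All one-round protocols).** Under Assumption 1, every one-round protocol with $B=o(p^2)$ bits satisfies
$$\mathcal R(\hat\psi)\ \ge\ V^{\rm one}:=\frac{l+cs_c}{l-cs_c+2lcs_c^2}\ \sigma^2\ >\ \sigma^2 .$$

**Theorem 5 (Sharpness).** Under Assumption 1, for fixed $m,K\ge2$, Algorithm 2 is regular with a variance $V_{m,K}$ such that
$$\lim_{m\to\infty}\lim_{K\to\infty}V_{m,K}=V^{\rm one}.$$

The bound $V^{\rm one}$ does not depend on $K$. Combining the theorems gives the following.

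**Corollary 6 (Exactly two rounds).** Under Assumption 1, for every $l>0$, no one-round protocol with $o(p^2)$ bits is efficient as $K\to\infty$. Two rounds with $O(p\log p)$ bits per machine are efficient as $K\to\infty$.

The local transition reappears for nearly orthogonal directions. As $\psi\downarrow0$, we have $s_c\to\min\{1/l,l/c\}$, and therefore $V^{\rm one}/\sigma^2\to\max\{1,c/l^2\}$.

## 4 Numerical Illustration

The table evaluates the formulas above at $\psi=1/2$, $c=4$ and $K=4$. These are not simulations. The rows lie in the first three regimes of Table 1 of LZZ. The last column is the one-round inflation as $K\to\infty$.

| Regime | $l$ | $\sigma^2$ | $V^*$ | $V_1$ | $V_2$ | $V^{\mathcal P}$ | $V^{\rm one}/\sigma^2$ |
|---|---|---|---|---|---|---|---|
| Below both thresholds | 0.8 | 2.81 | 12.34 | 15.51 | 12.38 | – | 1.94 |
| Between them | 1.5 | 1.11 | 2.30 | 3.21 | 2.33 | 7.20 | 1.53 |
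| Above both | 3 | 0.444 | 0.596 | 0.821 | 0.598 | 0.656 | 1.21 |

In the middle row, one round already has less than half the variance of corrected pooled PCA.

## 5 Discussion

For this inference problem, pooled PCA is not the right benchmark, and its phase transition is not a barrier. The second round of LZZ is still necessary, even with arbitrary subquadratic messages.

The results are restricted to one spike, isotropic Gaussian noise and a fixed overlap $\psi\in(0,1)$. We do not treat off-diagonal bilinear forms or the non-Gaussian question raised by LZZ. We also do not determine the best variance when both $K$ and $T$ are finite.

## Appendix A. Proof of Theoretical Results

Write $S=\hat\Sigma$, $\Sigma=I+luu^\top$ and $w=\sqrt{1-\psi}\,a-\sqrt\psi\,v$. Then $w\perp u$ and $a=\sqrt\psi\,u+\sqrt{1-\psi}\,w$. Put
$$z(s)=\frac{(1+s)(1+\gamma s)}s,\qquad R_s(x)=\frac{1+\gamma s}{s\,(z(s)-x)}=\sum_{j\ge0}Q_j(x)s^j,\qquad H(s)=a^\top R_s(S)a-1 .$$
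The Taylor coefficients of $H$ are the $H_j$. Equation (1) is equivalent to
$$z(s_\gamma)=z_*:=(1+l)\Big(1+\frac{\gamma}{l(1-\psi)}\Big). \tag{3}$$
The facts (F1)–(F4) used below are stated in Appendix B.

### A.1 A Central Limit Theorem

Let $\xi_1,\xi_2,\xi_3$ be independent random power series with independent centered Gaussian coefficients. The coefficient of $s^j$ has variance $2\gamma^j$ in $\xi_1$ and $\xi_3$, and variance $\gamma^j$ in $\xi_2$. Put
$$\alpha=\sqrt{(1+l)\psi},\qquad\beta(s)=\sqrt{1-\psi}\,(1-ls).$$

**Lemma 7.** Let $\theta_n\to\theta$, with centerings evaluated at $\theta_n$. Let $s_1<\min\{1/l,\gamma^{-1/2}\}$. Jointly, in $C^j[0,s_1]$ for every $j$,
$$\frac{\sqrt N}s\Big(u^\top R_s(S)a-\frac{\sqrt\psi}{1-ls}\Big)\Rightarrow\frac{\sqrt{1+l}\,(\alpha\xi_1+\beta\xi_2)}{(1-ls)^2},\qquad \frac{\sqrt N}s\Big(w^\top R_s(S)a-\sqrt{1-\psi}\Big)\Rightarrow\frac{\alpha\xi_2+\beta\xi_3}{1-ls}.$$
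Consequently,
$$Y_N(s):=\sqrt N(1-ls)^2\Big(\frac{H(s)}s-\frac{l\psi}{1-ls}\Big)\Rightarrow Y:=\alpha^2\xi_1+2\alpha\beta\xi_2+\beta^2\xi_3,$$
and $Y$ has covariance $\mathcal K$.

*Proof.* Write $S=\Sigma^{1/2}S_0\Sigma^{1/2}$ with $S_0$ a white Wishart matrix, and put $\mathbf R=R_s(S_0)$. Under the Marchenko–Pastur law $\mu_\gamma$, we have $\int Q_j^2d\mu_\gamma=\gamma^j$. Hence $R_s$ has mean one, and the covariance of $R_s$ and $R_t$ is $\gamma st/(1-\gamma st)$. By (F1), $p^{-1}\operatorname{tr}\mathbf R=1+O_p(1/p)$.

The eigenvectors of $S_0$ are Haar distributed and independent of its eigenvalues. In this basis, represent $(u,w)$ by orthonormalizing two standard Gaussian vectors. The central limit theorem, conditionally on the eigenvalues, gives
$$\frac{\sqrt N}s\big(\mathbf R_{uu}-1,\ \mathbf R_{uw},\ \mathbf R_{ww}-1\big)\Rightarrow(\xi_1,\xi_2,\xi_3). \tag{4}$$
With probability tending to one, these functions are analytic in a fixed complex neighborhood of any given compact subinterval of $[0,\gamma^{-1/2})$. There the trace term is uniformly negligible, and the remaining terms have bounded conditional second moments. Cauchy's estimates give convergence in every $C^j$ on such subintervals.

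Since $\Sigma^{-1}=I-\tau uu^\top$, the Sherman–Morrison formula gives
$$R_s(S)=\Sigma^{-1/2}\Big(\mathbf R+\frac{(1+s)\tau\,\mathbf Ruu^\top\mathbf R}{1-(1+s)\tau\,\mathbf R_{uu}}\Big)\Sigma^{-1/2}. \tag{5}$$
Here $1-(1+s)\tau=(1-ls)/(1+l)$. Up to $O_p(1/N)$, the $uu$, $uw$ and $ww$ entries of (5) are therefore
$$\frac1{1-ls}+\frac{(1+l)(\mathbf R_{uu}-1)}{(1-ls)^2},\qquad\frac{\sqrt{1+l}\ \mathbf R_{uw}}{1-ls},\qquad\mathbf R_{ww}.$$
The claims follow from (4). ∎

The choice of $s_\gamma$ is explained by the identity
$$D(s_\gamma,t)=D_0(1-\gamma s_\gamma t),\qquad D_0=\frac{l(1+l)\psi}{l-\gamma s_\gamma}.$$
Both sides are affine in $t$. They agree at $t=1/l$, and their slopes agree by (1). It follows that
$$\partial_s\mathcal K(s_\gamma,t)=-4l(1-\psi)D_0(1-lt)+2\gamma D_0^2\,t. \tag{6}$$
Differentiating in $t$ gives
$$\operatorname{Var}Y'(s_\gamma)=4l^2(1-\psi)D_0+2\gamma D_0^2=l^4V^*. \tag{7}$$

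### A.2 Proof of Theorem 1

Let $P_\theta$ be the law of the sample when $v$ is uniform on the unit sphere of $a^\perp$. It suffices to prove the bound for this family. We show that it is locally asymptotically normal.

**Step 1: the likelihood.** Relative to standard Gaussian data, the likelihood is
$$L(\theta)=(1-\tau)^{N/2}\,\mathbb E_v\exp(N\tau\,u^\top Su/2).$$
Fix $z>\lambda_1(S)$. Put $g(z)=a^\top(z-S)^{-1}a$, and let $S_\perp$ be the compression of $S$ to $a^\perp$. Let $\zeta\in a^\perp$ be Gaussian with density proportional to
$$\exp\{-N\tau(\sqrt\psi a+\zeta)^\top(z-S)(\sqrt\psi a+\zeta)/2\},$$
and let $f$ be the density of $\|\zeta\|^2$. The minimum of the quadratic form over $\zeta$ is $\psi/g(z)$. Gaussian integration and polar coordinates give
$$\log L(\theta)=\tfrac N2\Lambda(\theta,z)+\log f(1-\psi)+\tfrac12\log\tau+\tfrac32\log(1-\psi)+\text{const},$$
where the constant depends only on $(N,p)$, and
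$$\Lambda=\log(1-\tau)+\tau z-\frac{\tau\psi}{g(z)}-\gamma\log\{\tau(1-\psi)\}-\frac1N\log\det(z-S_\perp).$$
Differentiating the Gaussian integral gives
$$\Lambda_z=\tau(1-\psi-\mathbb E\|\zeta\|^2),\qquad\Lambda_{zz}=\tfrac12N\tau^2\operatorname{Var}\|\zeta\|^2 .$$

Fix $z=z_*$ at the base point $\theta$. By (3) and (F2), $z_*-\lambda_1(S)$ is bounded away from zero with probability tending to one. On this event, $\zeta$ has a bounded mean and covariance eigenvalues of order $1/N$.

Consequently, the standardized third cumulant of $\|\zeta\|^2$ is $O(N^{-1/2})$, and the higher cumulants also vanish. The characteristic function of the standardized variable is bounded in modulus by $(1+c_1t^2/p)^{-(p-1)/4}$ for some $c_1>0$. Fourier inversion gives a uniform local central limit theorem. Whenever $\Lambda_z=O_p(N^{-1/2})$, it yields
$$\log f(1-\psi)=-\tfrac12\log\big(2\pi\operatorname{Var}\|\zeta\|^2\big)-\frac{N\Lambda_z^2}{4\Lambda_{zz}}+o_p(1). \tag{8}$$

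**Step 2: stationarity.** The first derivatives are
$$\Lambda_\psi=\frac\gamma{1-\psi}-\frac\tau g,\qquad\Lambda_\tau=z-(1+l)-\frac\psi g-\frac\gamma\tau,\qquad\Lambda_z=\tau+\frac{\tau\psi g'}{g^2}-\frac1N\operatorname{tr}(z-S_\perp)^{-1}.$$
Write $s=s_\gamma$. By (F1) and finite-rank perturbation, the last trace term equals $\gamma s/(1+\gamma s)+O_p(1/N)$. By Lemma 7, $g$ and its derivatives are within $O_p(N^{-1/2})$ of those of $\bar g$, where
$$\bar g(z(t))=\frac{t\,\{1-l(1-\psi)t\}}{(1+\gamma t)(1-lt)}.$$
Put $\Delta=1+(\gamma-l)s+\gamma s^2$. Equation (1) gives
$$l(1-\psi)\Delta=\gamma(1+l)s,\qquad l\psi\Delta=(1-ls)(l-\gamma s),\qquad 1-l(1-\psi)s=\frac{(1-ls)(1+\gamma s)}\Delta .$$
Using $z'(s)=-(1-\gamma s^2)/s^2$, we obtain
$$\bar g(z_*)=\frac s\Delta=\frac{\tau(1-\psi)}\gamma,\qquad \frac{\psi\,\bar g'(z_*)}{\bar g(z_*)^2}=-\frac{l-\gamma s}{l(1+\gamma s)}.$$
With these values and (3), the deterministic parts of all three derivatives vanish.

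Put $W_N=(Y_N(s),Y_N'(s))^\top$. We have shown that $\sqrt N\nabla\Lambda$ is a fixed linear function of $W_N$, up to $o_p(1)$. The second derivatives of $\Lambda$ converge to constants, and the third derivatives are $O_p(1)$ near $(\theta,z_*)$. The limit of $\Lambda_{zz}$ is positive because $\Lambda_{zz}\ge N^{-1}\operatorname{tr}(z-S_\perp)^{-2}$.

Apply (8) at $\theta$ and at $\theta+h/\sqrt N$, with the same $z_*$. Taylor expansion gives constant matrices $\mathsf A$ and $\mathcal I$ such that, under $P_\theta$,
$$\log\frac{L(\theta+h/\sqrt N)}{L(\theta)}=h^\top\mathsf AW_N-\tfrac12h^\top\mathcal Ih+o_p(1). \tag{9}$$

**Step 3: the information.** For each $v$, the Kullback–Leibler divergences between these two parameter values are bounded in both directions, uniformly in $v$. By convexity the same holds for the mixtures, so they are mutually contiguous.

Let $\Omega$ be the limiting covariance of $W_N$. Le Cam's first lemma and (9) give $\mathcal I=\mathsf A\Omega\mathsf A^\top$. By Lemma 7, the local alternative $h=(h_\psi,h_l)$ shifts $Y(t)$ by $l(1-lt)h_\psi+\psi h_l$. Le Cam's third lemma therefore gives
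$$\Omega\mathsf A^\top=\mathsf B:=\begin{pmatrix}l(1-ls)&\psi\\-l^2&0\end{pmatrix}.$$
Since $\mathsf B$ is invertible, so are $\Omega$ and $\mathsf A$, and $\mathcal I^{-1}=\mathsf B^{-1}\Omega\mathsf B^{-\top}$. The first row of $\mathsf B^{-1}$ is $(0,-l^{-2})$. Hence $(\mathcal I^{-1})_{11}=V^*$ by (7). Apply (F3) to truncated squared losses and let the truncation level increase. ∎

### A.3 Proof of Proposition 2

Let $\hat s=1/\hat l$, so that $z(\hat s)=\hat\lambda$. Computing the residue of $H$ at $\hat s$ gives
$$(s/H(s))'\big|_{s=\hat s}=-1/\hat\psi^{\mathcal P}.$$
By (5), $s/H(s)$ is a smooth function of $s$ and the three entries in (4), near $s=1/l$ and $\mathbf R=I$. Since $1/l<\gamma^{-1/2}$, (4) holds there. Thus, in $C^1$ near $1/l$,
$$\sqrt N\Big(\frac s{H(s)}-\frac{1-ls}{l\psi}\Big)\Rightarrow-\frac{Y(s)}{l^2\psi^2}.$$
By (F2), $\hat s\to1/l$. Hence $\sqrt N(\hat\psi^{\mathcal P}-\psi)\Rightarrow-Y'(1/l)/l^2$.

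At $s=t=1/l$, we have $D=(1+l)\psi$, $\partial_sD=\partial_tD=0$ and $\partial_s\partial_tD=l^2(1-\psi)$. Evaluating $l^{-4}\partial_s\partial_t\mathcal K$ gives $V^{\mathcal P}$. Since $s_\gamma<1/l$, each term of $V^{\mathcal P}$ exceeds the corresponding term of (2). ∎

### A.4 Proof of Theorem 3

Let $\delta_j=\sqrt N(H_j-\psi l^j)$ for $j\ge1$, and $\delta_0=0$. By Lemma 7, the variables $\delta_{j+1}-2l\delta_j+l^2\delta_{j-1}$ converge jointly to the Taylor coefficients $Y_j$ of $Y$. The delta method gives $\sqrt N(\tilde\psi-\psi)\Rightarrow-Y_1/l^2$. For $j\ge2$,
$$\sqrt N(H_{j+1}-2\tilde lH_j+\tilde l^2H_{j-1})=\sqrt N\psi l^{j-1}(\tilde l-l)^2+\delta_{j+1}-2l\delta_j+l^2\delta_{j-1}+o_p(1)\Rightarrow Y_j .$$
Therefore
$$\sqrt N(\hat\psi^{(T)}-\psi)\Rightarrow-l^{-2}\sum_{j=1}^{2T-1}js_\gamma^{j-1}Y_j,$$
which has variance $V_T$.

The function (6) is affine in $t$, so $Y'(s_\gamma)$ is uncorrelated with every $Y_j$, $j\ge2$. By (7),
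$$V_T=V^*+l^{-4}\operatorname{Var}\Big(\sum_{j\ge2T}js_\gamma^{j-1}Y_j\Big).$$
The formula for $Y$ gives $\operatorname{Var}Y_j\le C\gamma^{j-2}$ for $j\ge2$ and $\gamma\le c$. Also, $\gamma s_\gamma^2$ is continuous in $\gamma$ and vanishes as $\gamma\to0$, so it is bounded away from one on $(0,c]$. Summing the standard deviations proves the bound. ∎

### A.5 Proof of Theorem 4

We draw $v$ uniformly and reveal it to the center, but not to the machines. We then identify a part of each local score that a short message cannot carry. The main tool is the following lemma.

**Lemma 8 (Subcritical data).** Let $X=fu^\top+G\in\mathbb R^{n\times p}$, where $u$ is uniform on the unit sphere, $f\sim N(\mu e_1,lI_n)$, and $G$ is standard Gaussian, all independent. Suppose that $p\asymp n$, that $\mu$ is bounded, and that $l^2n\le(1-\epsilon)p$ for a fixed $\epsilon>0$. Let $\mathsf m$ be a randomized function of $X$ with at most $2^B$ values, where $B=o(p^2)$. Then, uniformly,
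$$\mathbb E\big(\mathbb E[\,l\chi\mid\mathsf m,u\,]\big)^2=o(n),\qquad \chi=\sum_{i\ge2}\{(Xu)_i^2-1-l\}.$$

*Proof.* Let $\bar f=(0,f_2,\dots,f_n)$. Gaussian conditioning gives
$$\mathbb E[\bar f^\top Gu\mid X,u]=l\chi/(1+l)^2 .$$
It suffices to bound $\mathbb E[\bar f^\top Gu\mid\mathsf m,f,u]$ in $L^2$.

Fix a small $\delta>0$. Write $G=\sqrt{1-\delta}\,G'+\sqrt\delta\,G''$ with independent standard Gaussian matrices. Put
$$X'=fu^\top+\sqrt{1-\delta}\,G',\qquad \Xi=\mathbb E[G''\mid X',\mathsf m].$$
We have $\mathbb E[G''\mid G]=\sqrt\delta\,G$. Given $X'$, the pair $(G'',\mathsf m)$ is independent of $(f,u)$. Jensen's inequality therefore gives
$$\mathbb E\big(\mathbb E[\bar f^\top Gu\mid\mathsf m,f,u]\big)^2\le\delta^{-1}\,\mathbb E(\bar f^\top\Xi u)^2. \tag{10}$$

View matrices as vectors and let $\mathcal C=\mathbb E[\Xi\otimes\Xi\mid X']$. Then $\mathcal C\preceq I$. A law with mean $x$ has divergence at least $\|x\|^2/2$ from the standard Gaussian. Thus $\operatorname{tr}\mathcal C$ is at most twice the conditional mutual information between $G''$ and $\mathsf m$, and so at most $2B$. In particular, $\|\mathcal C\|_F^2\le2B$.

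Condition also on $f_1$ and $\rho=\|\bar f\|$, and let $\mathcal M$ be the conditional mean of $(\bar fu^\top)^{\otimes2}$. Conditional independence gives
$$\mathbb E[(\bar f^\top\Xi u)^2\mid X',f_1,\rho]=\operatorname{tr}(\mathcal C\mathcal M)\le\min\{\rho^2,\ \sqrt{2B}\,\|\mathcal M\|_F\}. \tag{11}$$

We claim that $\|\mathcal M\|_F=O_p(1)$. For $\delta$ small enough, there is $\kappa<1$ such that $\rho^2\le\kappa(1-\delta)\sqrt{(n-1)p}$ with probability tending to one. Also $f_1=O_p(1)$. Fix such values of $(f_1,\rho)$. Let $L'$ be the conditional density of $X'$ relative to $N(0,(1-\delta)I)$. For two independent draws $(f,u)$ and $(f',u')$ given $(f_1,\rho)$,
$$\mathbb E\big[L'\|\mathcal M\|_F^2\big]=\mathbb E\Big[\langle\bar f,\bar f'\rangle^2\langle u,u'\rangle^2\exp\frac{\langle f,f'\rangle\langle u,u'\rangle}{1-\delta}\Big].$$
The variables $\sqrt{n-1}\langle\bar f,\bar f'\rangle/\rho^2$ and $\sqrt p\langle u,u'\rangle$ are independent and symmetric. Their even moments are at most those of independent standard Gaussians $g_1,g_2$. The last display is thus at most
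$$e^{f_1^2/(1-\delta)}\,\mathbb E[g_1^2g_2^2\cosh(\kappa g_1g_2)]<\infty .$$
Since $\mathbb P(L'\le\eta)\le\eta$ for every $\eta>0$, the claim follows.

The right side of (11) is therefore $o_p(n)$. It is dominated by $\rho^2$, and $\rho^2/n$ is uniformly integrable. Hence (10) is $o(n)$. ∎

Now consider one machine, with data matrix $X$ and message $\mathsf m$. Condition on the public randomness. All estimates below hold along arbitrary sequences of parameters tending to $\theta$ and of message rules.

**Step 1: bidiagonalization.** Start with $(X_0,a_0,u_0,l_0)=(X,a,u,l)$. Suppose that $X_t$ has $n-t$ independent $N(0,I+l_tu_tu_t^\top)$ rows, in a space of dimension $p-t$ containing the unit vector $a_t$. Put $\psi_t=\langle a_t,u_t\rangle^2$ and $y_t=X_ta_t$. Let $u_{t+1}$ be the normalized projection of $u_t$ on $a_t^\perp$.

Project the rows of $X_t$ on $a_t^\perp$. Multiply on the left by an orthogonal matrix that depends only on $y_t$ and has first row $y_t^\top/\|y_t\|$. Call the first resulting row $h_t$ and the remaining rows $X_{t+1}$. Set $a_{t+1}=h_t/\|h_t\|$.

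Given $v$ and the past, $\|y_t\|^2\sim(1+l_t\psi_t)\chi^2_{n-t}$. Given also $y_t$, Gaussian regression shows that $h_t$ and the rows of $X_{t+1}$ are independent Gaussians with covariance $I+l_{t+1}u_{t+1}u_{t+1}^\top$. The rows of $X_{t+1}$ are centered, while $h_t$ has mean $\mu_tu_{t+1}$. Here
$$l_{t+1}=\frac{l_t(1-\psi_t)}{1+l_t\psi_t},\qquad\mu_t^2=l_{t+1}l_t\psi_t\,\frac{\|y_t\|^2}{1+l_t\psi_t}. \tag{12}$$
These transformations of the data are invertible and involve neither $\theta$ nor $v$.

**Step 2: the remaining spike is subcritical.** For fixed $t$, $(l_t,\psi_t)$ converges in probability. The limits obey the first equation of (12) and
$$\frac{\psi_{t+1}}{1-\psi_{t+1}}=\frac{l_{t+1}l_t\psi_t}{c}.$$
This deterministic recursion conserves $(1+l_t)\{1+c/(l_t(1-\psi_t))\}$. Indeed, its next value is
$$(1+l_{t+1})\Big(1+l_t\psi_t+\frac c{l_{t+1}}\Big)=(1+l_t)+\frac{c(1+l_t)}{l_t(1-\psi_t)}.$$
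So the limiting $l_t$ decrease to some $l_\infty>0$, and the limiting $\psi_t$ tend to zero. By (3) with ratio $c$, the number $l_\infty$ equals $cs_c$ or $1/s_c$. The second value exceeds $l$. Hence
$$l_\infty=cs_c,\qquad l_\infty^2<c .$$

Put $t_*=\lceil\log^2p\rceil$. In the random recursion, the part of $h_t$ orthogonal to $u_{t+1}$ has an independent $\chi^2_{p-t-2}$ squared length. Thus
$$\mathbb E[\psi_{t+1}\mid v,\text{past}]\le\frac{nl_t^2\psi_t+1+l}{p-t-4}.$$
Choose a fixed $t_0$ and $\kappa<1$ so that the event $E=\{nl_{t_0}^2\le\kappa(p-t_*-4)\}$ has probability tending to one. Since $l_t$ decreases,
$$\mathbb E[\psi_t1_E]\le\kappa^{t-t_0}+C/p,\qquad t_0\le t\le t_* .$$
Also $l_t-l_{t+1}\le C\psi_t$. Summing from a large fixed time, and using (12), gives
$$l_{t_*}\to cs_c\ \text{ in probability},\qquad\mu_{t_*-1}=O_p(1). \tag{13}$$

**Step 3: the lost score.** Given $v$, the local score $\mathcal S$ for $\theta$ has covariance $n\mathcal I_0$, where
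$$\mathcal I_0=\operatorname{diag}\Big(\frac1{\sigma^2},\ \frac1{2(1+l)^2}\Big).$$
Write $\mathcal S=\mathcal S_1+\mathcal S_2$. Here $\mathcal S_1$ is the score of $(y_t,h_t)_{t<t_*}$, and $\mathcal S_2$ is the conditional score of $X_{t_*}$. The two are orthogonal.

Let $P$ project onto $\operatorname{span}(a_0,\dots,a_{t_*-1})$. The direction $u_{t_*}\propto(I-P)v$ does not involve $\theta$. Iterating (12) gives
$$1+l_{t_*}=\frac{1+l}{1+l\{\psi+(1-\psi)\|Pv\|^2\}}.$$
Differentiating with the data and $v$ fixed,
$$\nabla_\theta\log(1+l_{t_*})=l_{t_*}b,\qquad b=\Big(-\frac1{1-\psi},\ \frac1{l(1+l)}\Big)^\top .$$
Hence
$$\mathcal S_2=\frac{l_{t_*}\chi}{2(1+l_{t_*})}\,b,\qquad\chi=\sum_i\{(X_{t_*}u_{t_*})_i^2-1-l_{t_*}\}.$$
By (13) and orthogonality,
$$n^{-1}\operatorname{Cov}\mathcal S_1\to\mathcal I_1:=\mathcal I_0-\tfrac12(cs_c)^2\,bb^\top. \tag{14}$$

Condition on $(y_0,h_0,\dots,h_{t_*-2},y_{t_*-1})$ and on $Pv$. The density of these observations depends on $v$ only through $Pv$. So $u_{t_*}$ is conditionally uniform on the unit sphere of the range of $I-P$.

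The remaining data are the row $h_{t_*-1}$ stacked above $X_{t_*}$. They have the form in Lemma 8, with parameters $l_{t_*}$ and $\mu_{t_*-1}$. By (13), the hypotheses of the lemma hold with probability arbitrarily close to one. On the exceptional event, the conditional second moment of $\mathcal S_2$ is still $O(n)$. Jensen's inequality gives
$$\mathbb E\|\mathbb E[\mathcal S_2\mid\mathsf m,v]\|^2=o(n).$$
The score of $(\mathsf m,v)$ is $\mathbb E[\mathcal S\mid\mathsf m,v]$. By (14), its Fisher information is at most $n(\mathcal I_1+o(1))$.

**Step 4: conclusion.** Given $v$, the messages are independent. The total information is thus at most $N(\mathcal I_1+o(1))$, uniformly on $\|\theta'-\theta\|_\infty\le M/\sqrt N$.

Project $\hat\psi$ onto $[\psi-M/\sqrt N,\psi+M/\sqrt N]$. The rescaled squared error of the projection is at most the truncated loss in Definition 1. Apply (F4) with a smooth prior on this neighborhood, whose information is $O(N/M^2)$. Letting $n\to\infty$ and then $M\to\infty$ gives $\mathcal R\ge(\mathcal I_1^{-1})_{11}$, once $\mathcal I_1$ is shown to be positive definite.

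Put $\varrho=cs_c/l<1$. Equation (1) gives
$$\tfrac12(cs_c)^2\,b^\top\mathcal I_0^{-1}b=\varrho^2+\nu,\qquad\nu:=\frac{(cs_c)^2\sigma^2}{2(1-\psi)^2}=2\varrho(1-\varrho)(1-ls_c).$$
Now $1-\varrho^2-\nu=(1-\varrho)(1-\varrho+2\varrho ls_c)>0$, so $\mathcal I_1$ is positive definite. The Sherman–Morrison formula gives
$$(\mathcal I_1^{-1})_{11}=\frac{1-\varrho^2}{1-\varrho^2-\nu}\,\sigma^2=\frac{1+\varrho}{1-\varrho+2\varrho ls_c}\,\sigma^2=V^{\rm one}.$$
This exceeds $\sigma^2$ because $ls_c<1$. ∎

### A.6 Proof of Theorem 5

**Step 1: cross-machine products replace knowledge of $v$.** Put $\pi_{k,j}=v^\top q_{k,j}$, and let $\bar\pi_j$ be its average over machines. Let $q^\perp_{k,j}$ be the part of $q_{k,j}$ orthogonal to $a$ and $v$. By Lemma 7, applied locally,
$$\Gamma_j=\bar\pi_1\bar\pi_j+\frac1{K(K-1)}\sum_{k\ne k'}\langle q_{k,1}^\perp,q_{k',j}^\perp\rangle+O_p(1/n).$$
Condition on the components along $a$ and $v$, and on each machine's Gram matrix. These quantities converge to constants. The perpendicular frames are then independently and uniformly rotated. Their cross products, multiplied by $\sqrt p$, converge to centered Gaussians that are independent over unordered pairs of machines.

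The middle term, multiplied by $\sqrt N$, thus has a Gaussian limit of variance $O(1/K)$, independent of the other statistics. It follows that $\sqrt N(Z-\bar Z(\theta))$ is asymptotically Gaussian with covariance $\mathsf C+O(1/K)$. By Step 2, $\mathsf C$ is nonsingular. The delta method shows that Algorithm 2 is regular, with
$$V_{m,K}=(\mathcal J_m^{-1})_{11}+O(1/K),\qquad\mathcal J_m=\mathsf J^\top\mathsf C^{-1}\mathsf J.$$
The matrices $\mathcal J_m$ increase with $m$. By Theorem 4, it remains to show that $\lim_m\mathcal J_m\succeq\mathcal I_1$.

**Step 2: the limiting information.** Use Lemma 7 with ratio $c$. After an invertible linear map, the noise consists of the first $m$ coefficients of
$$\mathsf L\xi=(\alpha\xi_1+\beta\xi_2,\ \alpha\xi_2+\beta\xi_3).$$
This map is onto because $\alpha\neq0$, so $\mathsf C$ is nonsingular.

The generating function of the mean vectors is $\sqrt\psi\,u\,ls/(1-ls)$, and $\partial_\psi u=w/(2\sqrt{\psi(1-\psi)})$. Differentiation shows that a parameter change $h=(h_\psi,h_l)$ produces the shift $\mathsf L(d_1,d_2,0)$, with constants
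$$d_1=\frac{h_l}{1+l},\qquad d_2=\frac{l\,h_\psi}{2\sqrt{(1+l)\psi(1-\psi)}}.$$

For a real power series $F=\sum_jF_js^j$, put $\|F\|^2=\sum_jc^{-j}F_j^2$. This is the mean of $|F|^2$ on the circle $|s|=c^{-1/2}$. The kernel of $\mathsf L$ consists of the triples $(\beta^2,-\alpha\beta,\alpha^2)F$, and the same holds modulo $s^m$.

For a linear Gaussian observation, the information in a shift is the least squared standardized norm of a noise shift with the same image. Hence $h^\top\mathcal J_mh$ is the minimum over $F$ of
$$\Phi(F)=\tfrac12\|d_1+\beta^2F\|^2+\|d_2-\alpha\beta F\|^2+\tfrac12\|\alpha^2F\|^2,$$
with the norms truncated to the first $m$ coefficients. Comparison with $F=0$ shows that the minimizers have bounded truncated norms. Passing to a coefficientwise convergent subsequence and applying Fatou's lemma gives
$$\lim_mh^\top\mathcal J_mh\ge\inf_{\|F\|<\infty}\Phi(F).$$

On the circle, equation (1) with ratio $c$ gives
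$$\alpha^2+|\beta(s)|^2=A_0\,|1-cs_cs|^2,\qquad A_0=\frac{l(1-\psi)}{cs_c}.$$
The quadratic part of $\Phi$ is therefore $\tfrac12A_0^2\|(1-cs_cs)^2F\|^2$, which is at least $\tfrac12A_0^2F(0)^2$. The linear part is
$$F(0)\beta(0)\{d_1\beta(0)-2d_2\alpha\}=A_0F(0)\,cs_c\,b^\top h.$$
The constant part is $d_1^2/2+d_2^2=h^\top\mathcal I_0h$. Minimizing over $F(0)$ gives
$$\Phi(F)\ge h^\top\mathcal I_0h-\tfrac12(cs_c)^2(b^\top h)^2=h^\top\mathcal I_1h. \qquad∎$$

## Appendix B. Some Useful Results

**(F1)** (Bai and Silverstein, 2004.) For a white Wishart matrix $S_0$ with $p/N\to\gamma\in(0,\infty)$,
$$\operatorname{tr}\phi(S_0)-p\int\phi\,d\mu_{p/N}=O_p(1).$$
By their Lemma 1.1 and Cauchy's formula, this is uniform over functions $\phi$ that are analytic and uniformly bounded on a fixed complex neighborhood of $[0,(1+\sqrt\gamma)^2]$.

**(F2)** (Baik and Silverstein, 2006; Paul, 2007.) In the rank-one spiked model, $\lambda_1(S)$ converges to $(1+l)(1+\gamma/l)$ if $l>\sqrt\gamma$. For $0\le l\le\sqrt\gamma$, it converges to $(1+\sqrt\gamma)^2$.

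**(F3)** (Hájek–Le Cam; van der Vaart, 1998, Chapters 8–9.) Consider a locally asymptotically normal family with nonsingular information $\mathcal I$. For any bowl-shaped loss, the local asymptotic minimax risk for the first coordinate is at least the expected loss of $N(0,(\mathcal I^{-1})_{11})$.

**(F4)** (van Trees; Gill and Levit, 1995.) Consider a smooth model with Fisher information $\mathcal I(\theta)$ and a smooth compactly supported prior with information matrix $\mathcal I_\pi$. The Bayes squared error for the first coordinate is at least $[(\mathbb E\,\mathcal I(\theta)+\mathcal I_\pi)^{-1}]_{11}$.
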